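# A Short Proof of the Generalization Bound for Deformed Graph Laplacian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gong *et al.* bounded the generalization error of label prediction via deformed graph Laplacian (LPDGL) by covering the example space, proving that the algorithm is robust, and invoking a theorem of Xu and Mannor. This paper gives a short, self-contained proof of a stronger bound. The generalization gap of every decision function is a quadratic form in one random matrix, and a single convexity inequality controls the norm of that matrix. The robustness term and the covering number disappear, and the remaining constant decreases. No partition, union bound, symmetrization, or contraction principle is used.**

***Index Terms*— Deformed graph Laplacian, generalization bound, reproducing kernel Hilbert space (RKHS), second-moment matrix, semisupervised learning (SSL).**

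## I. Introduction

WHEN labels are expensive, a graph built on unlabeled examples can guide the choice of a classifier. LPDGL, introduced by Gong *et al.* [1], does this by adding a degree-dependent penalty to Laplacian regularized least squares [2]. Its main theoretical guarantee is the generalization bound [1, Th. 5], which is the subject of this paper.

### A. Semisupervised Learning With LPDGL

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Z=\mathcal X\times\{-1,1\}$. The pairs $z_i=(\mathbf x_i,y_i)$, $1\le i\le n$, are drawn independently from a distribution $P$ on $\mathcal Z$. The learner sees all the $\mathbf x_i$ and the first $l$ labels.

Let $K$ be a continuous positive semidefinite kernel on $\mathcal X$ with $K(\mathbf x,\mathbf x)\le1$. This includes the Gaussian kernel $\exp(-\|\mathbf x-\mathbf x'\|^2/(2\sigma^2))$, for which the bound of [1] is derived (see [1, eqs. (21), (22)]). The RKHS $\mathcal H$ of $K$ is separable, and $f(\mathbf x)=\langle f,K(\mathbf x,\cdot)\rangle_{\mathcal H}$ for $f\in\mathcal H$.

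A graph on the examples has symmetric weights $\omega_{ij}\ge0$, degrees $d_{ii}=\sum_j\omega_{ij}$, and volume $\upsilon=\sum_i d_{ii}>0$. For $\beta,\gamma\ge0$ and $f_i=f(\mathbf x_i)$, the graph penalty is

$$\Omega(f)=\frac\beta2\sum_{i,j=1}^n\omega_{ij}(f_i-f_j)^2+\gamma\sum_{i=1}^n\Big(1-\frac{d_{ii}}{\upsilon}\Big)f_i^2\ \ge\ 0 .$$

Given $\alpha>0$, inductive LPDGL returns the unique minimizer $\hat f\in\mathcal H$ of

$$Q(f)=\frac12\Big[\alpha\|f\|_{\mathcal H}^2+\Omega(f)+\sum_{i=1}^l(f_i-y_i)^2\Big].\tag{1}$$

The loss is $L(f,z)=(y-f(\mathbf x))^2$, and the expected and empirical errors are

$$\tilde L(f)=E_{z\sim P}L(f,z),\qquad L_{\rm emp}(f)=\frac1n\sum_{i=1}^nL(f,z_i).$$

As in [1], the empirical error runs over all $n$ examples, including those whose labels are hidden from the learner.

### B. Motivation and Contribution

Suppose that $\mathcal X$ can be covered by $N<\infty$ Euclidean balls of radius $\varepsilon/2$. Put $\theta=2N$ and

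$$\rho(\varepsilon)=\sqrt{\frac{8l}{\alpha}}\Big(1+\sqrt{\frac l\alpha}\Big)\sqrt{1-\exp\Big(-\frac{\varepsilon^2}{2\sigma^2}\Big)} .$$

Theorem 5 of [1] states that, with probability at least $1-\delta$,

$$|\tilde L(\hat f)-L_{\rm emp}(\hat f)|\le\rho(\varepsilon)+2\Big(1+\frac l\alpha\Big)\sqrt{\frac{2\theta\ln2+2\ln(1/\delta)}{n}} .\tag{2}$$

We take $0<\delta<1$ throughout, since otherwise there is nothing to prove.

The original proof approximates the loss by a function that is constant on each of $\theta$ cells. The squared loss needs no such approximation, because it is exactly a linear function of a rank-one matrix formed from the example and its label. This leads to

$$|\tilde L(\hat f)-L_{\rm emp}(\hat f)|\le\frac52\Big(1+\frac l\alpha\Big)\sqrt{\frac{\ln(2/\delta)}{n}}\tag{3}$$

with the same probability. The argument has three advantages.

1) It is short and imports no generalization or concentration theorem. The whole proof consists of Lemma 1, Lemma 2, and Theorem 4.
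2) It loses nothing: (3) implies (2) for every choice of the parameters.
3) It assumes less: $\mathcal X$ may be unbounded, and $K$ need not be Gaussian.

The individual tools are known, as is the existence of dimension-free bounds for kernel methods. The contribution is a derivation of (2), with its constants, that reduces these tools to three elementary computations. Section IV gives the sources and compares the alternatives.

## II. Concentration in Hilbert Space

The only probabilistic step is the following case of an inequality of Pinelis [4, Th. 3.5]. We prove it by applying Hoeffding's chord argument [5] to the squared norm. The use of $\cosh$ is taken from [4], and a more general chord comparison appears in [6, Lemma 6].

*Lemma 1:* Let $\xi_1,\dots,\xi_n$ be independent mean-zero random vectors in a separable real Hilbert space, with $\|\xi_i\|\le b$ for some $b>0$. With probability at least $1-\delta$,

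$$\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\le b\sqrt{\frac{2\ln(2/\delta)}n}.\tag{4}$$

*Proof:* For $\lambda>0$, the function $g(u)=\cosh(\lambda\sqrt u)=\sum_{k\ge0}\lambda^{2k}u^k/(2k)!$ is increasing and convex on $[0,\infty)$. Fix a vector $s$ and let $a=\|s\|$. Then

$$\|s+\xi_i\|^2\le U:=a^2+b^2+2\langle s,\xi_i\rangle .$$

The variable $U$ lies in $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint of this interval. Since $g$ lies below its chord there,

$$E\cosh(\lambda\|s+\xi_i\|)\le Eg(U)\le\frac{\cosh\lambda(a-b)+\cosh\lambda(a+b)}2=\cosh(\lambda a)\cosh(\lambda b).\tag{5}$$

Write $S_i=\xi_1+\dots+\xi_i$, with $S_0=0$. By independence, (5) applies conditionally with $s=S_{i-1}$. Hence

$$E\cosh(\lambda\|S_n\|)\le\cosh^n(\lambda b)\le e^{n\lambda^2b^2/2}.$$

Let $t$ be the right-hand side of (4), and take $\lambda=t/b^2$. Markov's inequality and $\cosh u\ge e^u/2$ give

$$\Pr(\|S_n\|>nt)\le2e^{n\lambda^2b^2/2-n\lambda t}=2e^{-nt^2/(2b^2)}=\delta.\qquad∎$$

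## III. Induction in RKHS

The algorithm enters the analysis only through the norm of its output. The estimate in [1] is $\|\hat f\|_{\mathcal H}^2\le l/\alpha$. Rescaling the minimizer gains a factor of four, which is familiar from kernel ridge regression (see, e.g., [7, eq. (5.9)]).

*Lemma 2:* For every sample, $4\|\hat f\|_{\mathcal H}^2\le l/\alpha$.

*Proof:* We have $\Omega(t\hat f)=t^2\Omega(\hat f)$, and the derivative of $t\mapsto Q(t\hat f)$ vanishes at $t=1$. Therefore

$$\alpha\|\hat f\|_{\mathcal H}^2+\Omega(\hat f)=\sum_{i=1}^l\hat f_i(y_i-\hat f_i)\le\sum_{i=1}^l\frac{y_i^2}4=\frac l4 .$$

The claim follows from $\Omega(\hat f)\ge0$. ∎

### A. Robustness Analysis

Robustness is not used in our proof of (2). We record it only to show that the other theorem proved in [1], its Theorem 3, is also recovered, with half the constant.

*Theorem 3:* Let $K$ be Gaussian, and let $\theta$ be as in Section I-B. There is a partition of $\mathcal Z$ into $\theta$ cells, independent of the sample, such that $|L(\hat f,z)-L(\hat f,z')|\le\rho(\varepsilon)/2$ whenever $z$ and $z'$ share a cell.

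*Proof:* Group the pairs $(\mathbf x,y)$ by their label and by the first covering ball that contains $\mathbf x$. Within a cell, $y=y'$ and $\|\mathbf x-\mathbf x'\|\le\varepsilon$. With $r=\|\hat f\|_{\mathcal H}$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}|L(\hat f,z)-L(\hat f,z')|&=|\hat f(\mathbf x)-\hat f(\mathbf x')|\,|\hat f(\mathbf x)+\hat f(\mathbf x')-2y|\\&\le r\sqrt{2-2K(\mathbf x,\mathbf x')}\,(2r+2).\end{aligned}$$

Now use $r\le\frac12\sqrt{l/\alpha}$ and $K(\mathbf x,\mathbf x')\ge\exp(-\varepsilon^2/(2\sigma^2))$. ∎

### B. Generalization Risk

*Theorem 4 (Generalization Bound):* With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies

$$|\tilde L(f)-L_{\rm emp}(f)|\le\frac52\big(1+4\|f\|_{\mathcal H}^2\big)\sqrt{\frac{\ln(2/\delta)}n}.\tag{6}$$

On the same event, the output of LPDGL satisfies (3), and hence (2).

*Proof:* In the space $\mathbb R\oplus\mathcal H$, put

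$$\psi(z)=\big(y,\tfrac12K(\mathbf x,\cdot)\big),\qquad w=(1,-2f).$$

Then $\langle w,\psi(z)\rangle=y-f(\mathbf x)$, $\|\psi(z)\|^2\le5/4$, and $\|w\|^2=1+4\|f\|_{\mathcal H}^2$.

Write vectors as columns in an orthonormal basis. The square-summable matrices form a separable Hilbert space under the Frobenius inner product, and

$$\langle pp^T,qq^T\rangle_F=\langle p,q\rangle^2\tag{7}$$

for all vectors $p,q$. Let $\mathbf T(z)=\psi(z)\psi(z)^T$ and $\mathbf C=E\,\mathbf T(z)$. The expectation exists because $\mathbf T$ is bounded and continuous. By (7), $L(f,z)=\langle ww^T,\mathbf T(z)\rangle_F$, so

$$|\tilde L(f)-L_{\rm emp}(f)|=|\langle ww^T,\boldsymbol\Delta\rangle_F|\le\|w\|^2\|\boldsymbol\Delta\|_F,\qquad\boldsymbol\Delta=\frac1n\sum_{i=1}^n\big(\mathbf T(z_i)-\mathbf C\big).\tag{8}$$

Again by (7), both $\mathbf T(z)$ and its mean $\mathbf C$ have norm at most $5/4$, and $\langle\mathbf T(z),\mathbf C\rangle_F=E_{z'}\langle\psi(z),\psi(z')\rangle^2\ge0$. Thus $\|\mathbf T(z)-\mathbf C\|_F\le5\sqrt2/4$. Lemma 1 now shows that, with probability at least $1-\delta$,

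$$\|\boldsymbol\Delta\|_F\le\frac52\sqrt{\frac{\ln(2/\delta)}n}.$$

This event does not involve $f$, so (8) gives (6) for all $f$ at once. Taking $f=\hat f$ and using Lemma 2 gives (3). Finally, (3) implies (2) because $5/2<2\sqrt2$, $\theta\ge1$, and $\rho(\varepsilon)\ge0$. ∎

For fixed $l/\alpha$, Theorem 4 gives the rate $n^{-1/2}$ in every dimension. By contrast, the right-hand side of (2) tends to $\rho(\varepsilon)$ when $\varepsilon$ is fixed.

*Remark 1:* The event in Theorem 4 does not depend on the graph, on $\alpha,\beta,\gamma$, or on which examples are labeled. For a fixed kernel, all of these may be chosen after seeing the data.

*Remark 2:* The factor four in Lemma 2 pays for the weight $1/2$ in $\psi$. With the unweighted vector $(y,K(\mathbf x,\cdot))$ and the norm estimate of [1], the same computation gives $4$ in place of $5/2$. The resulting bound exceeds (2) for small $\delta$.

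## IV. Related Work

The only earlier proof of (2) itself that we know is the one in [1]. It rests on the theorem of Xu and Mannor [3], which decomposes the error over the cells of a partition and applies the Bretagnolle–Huber–Carol inequality to the cell counts. Kawaguchi *et al.* [8] improve the dependence on the number of cells, while keeping the partition and the robustness term.

The standard route to a dimension-free bound is Rademacher complexity [9], which Mey *et al.* [10] apply to manifold regularization. The closest generalization proof to ours is that of Staib and Jegelka [11]. They also treat the squared loss as a linear functional of an embedded distribution. Their argument uses a cited concentration bound for mean embeddings and a product inequality for Gaussian RKHS norms. It assumes that the labels are the values of a function in the RKHS, so it does not cover the arbitrary $P$ in (2). Placing the label inside $\psi$ removes this assumption and replaces the product inequality by the identity (7).

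Writing the least squares risk as a homogeneous quadratic form in the joint second moments of features and labels is a known device; see Catoni [12, Sec. 4.1]. So is controlling an empirical second-moment operator by a concentration inequality in Hilbert space; see Rosasco *et al.* [13]. Our proof combines these two ideas and also proves the concentration step. Pinelis [4] obtains that step by a differential inequality, valid in smooth Banach spaces. Juškevičius and Šileikis [6] obtain it for a wider class of test functions, by reducing an affine majorization to a circle and differentiating. Inequality (5) is a special case of their comparison and rests on the same convexity. Here the variable $U$ and the power series of $g$ make both the reduction and the differentiation unnecessary.

Table I compares the routes after their cited theorems are unfolded. To apply to LPDGL, each also needs a norm estimate such as Lemma 2. Every route contains Hoeffding's exponential-moment argument. In ours, that argument is the whole probabilistic part, and it has the same steps as in the scalar case.

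**TABLE I. Steps Required by the Different Proofs**

| Route | Probabilistic part | Remaining steps |
|---|---|---|
| Robustness [1], [3] | Hoeffding's argument; union bound over $2^\theta$ unions of cells | Cover and partition; oscillation and size of the loss; decomposition over cells |
| Rademacher complexity [9] | Hoeffding's argument for a Doob martingale; symmetrization; contraction | Size and Lipschitz constant of the loss; complexity of an RKHS ball |
| Mean embedding [11] (labels from the RKHS) | Hoeffding's argument for a Doob martingale; expected embedding error | Product inequality for Gaussian norms; expansion of the loss; Cauchy–Schwarz |
| This paper | Hoeffding's argument (Lemma 1) | Identity (7); Cauchy–Schwarz |

## V. Conclusion

The generalization bound of LPDGL follows from three elementary facts. First, the output satisfies $4\|\hat f\|_{\mathcal H}^2\le l/\alpha$. Second, the squared loss is linear in a rank-one matrix. Third, $\cosh\sqrt u$ is convex. Together they give a bound smaller than the original one, with no covering number and no robustness term.

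The proof uses only that the graph penalty is nonnegative and homogeneous of degree two, so it also covers Laplacian regularized least squares. For the same reason, neither (2) nor (3) measures any benefit from deforming the Laplacian. Such a result would need assumptions that link the graph to the labels.
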